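\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\nn}{\mathsf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\textbf{Sharp small diffusivity asymptotics for a linear parabolic SPDE in two space dimensions with arbitrary advection, sites and sampling times}}
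\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the reaction parameter of a linear parabolic stochastic partial differential equation on the unit square, driven by a $Q$-Wiener process with unknown volatility, from observations at finitely many times and sites. The Fisher information is shown to be given by an explicit integral of the logarithm of the parabolic distance to the sampling points. The error bound is uniform in the diffusivity $\nu$, the advection and the design. Under mild geometric conditions this integral determines the minimax risk, and the maximum likelihood estimator is asymptotically efficient whenever the integral diverges. For $N$ times and an $M\times M$ grid with $N\wedge\nu M^2\to\infty$, and advection of order $\nu$, the optimal asymptotic variance is $8\pi\nu/\log(N\wedge\nu M^2)$. This improves the rate $\sqrt\nu$ of Tonaki, Kaino and Uchida under weaker assumptions. The rate $\sqrt\nu$ itself is attained with two snapshots.

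\begin{center}\textbf{Keywords and phrases}\end{center}
Asymptotic efficiency, discrete observations, Fisher information, minimax risk, reaction parameter, small diffusivity, stochastic partial differential equations.
\end{abstract}

\section{Introduction}
Second order parabolic stochastic partial differential equations (SPDEs) describe quantities that diffuse, are transported and react under random forcing. On a bounded time interval, the reaction coefficient is the hardest of their coefficients to estimate. Gaudlitz and Rei\ss{} \cite{GR} found that it becomes accessible when the diffusivity is small. This paper determines how accurately it can then be estimated from discrete data in two space dimensions.

With $D=(0,1)^2$, the model is
\begin{equation}\label{spde}
\dd X_t=\bigl\{\nu(\partial_y^2+\partial_z^2+\kappa\partial_y+\eta\partial_z)+\theta_0\bigr\}X_t\,\dd t+\sigma\,\dd W_t^Q,
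\qquad (t,y,z)\in[0,1]\times D,
\end{equation}
with zero boundary values. The noise $W^Q$ has a damping parameter $\alpha>0$ and is independent of the $L^2(D)$-valued initial value $X_0$. The parameters $\nu\in(0,1]$, $(\kappa,\eta)\in\mathbb R^2$ and $\alpha$ are known, while $\theta_0$ and $\sigma$ are unknown. The advection velocity is $(\nu\kappa,\nu\eta)$.

Cialenco \cite{C} surveys statistics for SPDEs. For discrete data see Bibinger and Trabs \cite{BT}, Hildebrandt and Trabs \cite{HT} and, in two space dimensions, Tonaki et al.\ \cite{TKU23,TKU26}, the latter of which estimates $\theta_0$ under small noise. Huebner and Rozovskii \cite{HR} showed that dimension two is critical for $\theta_0$: the information in the first Fourier modes grows logarithmically with their number. Altmeyer et al.\ \cite{ATW} treated this boundary case for local measurements. Pasemann and Rei\ss{} \cite{PR} obtained minimax rates from continuous observations with measurement noise; for the reaction coefficient in dimension two their rate is $\sqrt\nu$ up to a logarithmic factor. A similar critical behaviour occurs for the Mat\'ern range in dimension four \cite{Pi,Mat}.

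The closest work is Tonaki, Kaino and Uchida \cite{TKU}. They observe \eqref{spde} on a grid with $N$ time steps and $M_1\times M_2$ spatial steps, and let $\nu\to0$ with $(\kappa,\eta)$ fixed, so that the advection vanishes as well. Their main result, Theorem 2.2, gives a family of estimators whose best rate is $\sqrt\nu$. For this rate their Corollary 2.4 asks for $N\gg\nu^{-1}$ and $(M_1\wedge M_2)^2\gg\nu^{-4}$. No lower bound is given there.

We allow arbitrary finite sets $T$ of times and $S$ of sites, and arbitrary advection. Put $\Gamma=1+\nu(\kappa^2+\eta^2)/4$ and $\log_+=0\vee\log$. Our main purpose is to show that the information about $\theta_0$ is governed by
\begin{equation}\label{J}
\cJ=\frac1{8\pi\nu}\int_0^1\!\!\int_D
\log_+\frac1{\Gamma\{\dist(t,T)\vee\nu^{-1}\dist(x,S)^2\}}\,\dd x\,\dd t ,
\end{equation}
uniformly in $(\nu,\kappa,\eta,T,S)$, and that this information is attained by an estimator. This improves Theorem 2.2 of \cite{TKU} in four ways.
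\begin{enumerate}
\item In every case covered by that theorem we obtain a strictly faster rate, a normal limit and the optimal constant.
\item The balance conditions between $\nu$, $N$, $M_1$ and $M_2$ are removed. The rate $\sqrt\nu$ is reached with $O(\nu^{-1})$ observations instead of more than $\nu^{-5}$, and this order is minimal.
\item The advection need not vanish, and its effect on the optimal rate is explicit.
\item The times and sites may be irregularly placed.
\end{enumerate}
A logarithmic gain is to be expected from \cite{HR,ATW,PR}. Those papers use observations that are continuous in time, and they do not give the uniform formula \eqref{J} or efficiency for point observations.

Section \ref{sec2} contains the results, Section \ref{sec3} works out three examples, and Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
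For $l=(l_1,l_2)\in\mathbb N^2$ and $x=(y,z)$ let
\[
\mu_l=\pi^2|l|^2,\qquad \lambda_l=\mu_l+\frac{\kappa^2+\eta^2}4,\qquad
e_l(x)=2\sin(\pi l_1y)\sin(\pi l_2z)\ee^{-(\kappa y+\eta z)/2}.
\]
The $e_l$ form an orthonormal basis of $L^2(D,\ee^{\kappa y+\eta z}\dd x)$, and $X_{0,l}$ denotes the $l$-th coefficient of $X_0$. As in \cite{TKU}, $W^Q_t=\sum_l\mu_l^{-\alpha/2}w_l(t)e_l$ with independent standard Brownian motions $w_l$. For $t>0$,
\[
X_t(x)=\sum_l\Bigl\{\ee^{(\theta_0-\nu\lambda_l)t}X_{0,l}
+\sigma\mu_l^{-\alpha/2}\int_0^t\ee^{(\theta_0-\nu\lambda_l)(t-u)}\dd w_l(u)\Bigr\}e_l(x).
\]
The parameter $\theta_0$ lies in a compact interval $\Theta$ of positive length, $\sigma>0$, and $(\theta_0^*,\sigma^*)$ is the true value.

Let $T\subset(0,1]$ and $S\subset D$ be finite and non-empty. We observe $Y=(X_t(x))_{(t,x)\in T\times S}\in\mathbb R^n$, where $n=\#T\cdot\#S$. Given $X_0$, and for $\theta_0=\theta$, this vector is Gaussian with covariance matrix $\sigma^2C_\theta$, where
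\[
C_\theta\bigl((t,x),(t',x')\bigr)=\frac12\sum_l\mu_l^{-\alpha}e_l(x)e_l(x')\int_{|t-t'|}^{t+t'}\ee^{(\theta-\nu\lambda_l)v}\dd v .
\]
This matrix is invertible (Subsection \ref{sec4.1}).

Put $\ell=\sqrt{\Gamma/\nu}\ge1$. The natural units of time and length are $1/\Gamma$ and $1/\ell$. For $T'\subset T$ let $\nn(T')$ be the largest number of points of $T'$ with mutual distances at least $1/\Gamma$. For $S'\subset S$ define $\nn(S')$ in the same way with $1/\ell$. Set
\[
k=\nn(T)\nn(S),\qquad \cK=k/\Gamma^2 .
\]
The constants $c,C$ and those in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $\alpha$, $\Theta$ and, where it is used, the number $b$ below. Limits are taken along sequences in which these three are fixed, while $\nu,\kappa,\eta,T,S$ and $X_0$ may vary freely.

\subsection{Information about $\theta_0$}
When $X_0=0$, the Fisher information for $\theta_0$ with $\sigma$ as a nuisance parameter is
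\[
\cI(\theta)=\frac12\tr\bigl\{(C_\theta^{-1}\partial_\theta C_\theta)^2\bigr\}
-\frac1{2n}\bigl\{\tr(C_\theta^{-1}\partial_\theta C_\theta)\bigr\}^2 .
\]
For $b\in(0,1)$ let $S^b=\{x\in S:\dist(x,\partial D)\ge b/\ell\}$, $T^b=\{t\in T:t\ge b/\Gamma\}$ and
\[
T^{b,+}=\{t\in T^b: b\le\Gamma(t'-t)\le1/b\text{ for some }t'\in T\}.
\]
We use two conditions on the design.
\begin{description}
\item[{[D1]$_b$}] $\nn(T^b)\ge b\,\nn(T)$ and $\nn(S^b)\ge b\,\nn(S)$.
\item[{[D2]$_b$}] Either $\nn(T^{b,+})\ge b\,\nn(T)$, or $n\ge\mathsf c_bk$.
\end{description}
The constant $\mathsf c_b$ depends only on $(\alpha,\Theta,b)$ and is fixed in the proof of Proposition \ref{prop2}. Condition [D1]$_b$ says that the design is not concentrated at the initial time or at the boundary. Condition [D2]$_b$ says that the observations are not almost all isolated, and it serves to separate $\theta_0$ from $\sigma$. If $\Gamma$ is bounded, the requirements on $T$ hold for small $b$ as soon as $T$ contains two fixed times.

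\begin{thm}\label{th1}
Let $\alpha>0$, $\nu\in(0,1]$, $(\kappa,\eta)\in\mathbb R^2$ and $\theta\in\Theta$.
\begin{enumerate}
\item[(1)] For all $T$ and $S$, we have $\cK\lesssim\cJ$, $\cK\lesssim\nu^{-1}$ and
\[
\bigl|\sqrt{\cI(\theta)}-\sqrt{\cJ}\bigr|\lesssim\sqrt{\cK}.
\]
In particular, $\cI(\theta)/\cJ\to1$ if $\cJ/\cK\to\infty$.
\item[(2)] Under [D1]$_b$ and [D2]$_b$, we have $\cI(\theta)\asymp\cJ$.
\end{enumerate}
\end{thm}

\subsection{Estimation of $\theta_0$ based on discrete observations}
Let $\hat\theta_0$ be a measurable minimizer over $\Theta$ of the contrast function
\begin{equation}\label{contrast}
U(\theta)=(\det C_\theta)^{1/n}\,Y^\top C_\theta^{-1}Y .
\end{equation}
For $X_0=0$ this is the maximum likelihood estimator with $\sigma$ profiled out. We use it for every $X_0$, which therefore need not be known or observed. With $t_*=\min T$, the influence of $X_0$ is measured by
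\[
\cB=\frac1{(\sigma^*)^2t_*}\sum_l\mu_l^\alpha\ee^{-\nu\lambda_lt_*}X_{0,l}^2<\infty .
\]
The following is our main theorem.

\begin{thm}\label{th2}
Let $\alpha>0$, and assume [D1]$_b$ and [D2]$_b$.
\begin{enumerate}
\item[(1)] For each $r\ge1$ there is $C_r=C_r(\alpha,\Theta,b)$ such that
\[
\EE\bigl[|\hat\theta_0-\theta_0^*|^r\,\big|\,X_0\bigr]^{1/r}\le C_r\Bigl(\frac1{\sqrt\cJ}+\frac{\cB}{\cJ}\Bigr).
\]
\item[(2)] Suppose that $\cJ\to\infty$ and $\cB=o_\PP(\sqrt\cJ)$. The true value may vary, provided that $\theta_0^*$ stays in a compact subset of the interior of $\Theta$. Then
\begin{equation}\label{clt}
\sqrt{\cI(\theta_0^*)}\,(\hat\theta_0-\theta_0^*)\dto N(0,1),
\end{equation}
and $\cI(\theta_0^*)$ may be replaced by $\cI(\hat\theta_0)$. If $X_0$ is non-random, then also $\cI(\theta_0^*)\EE[(\hat\theta_0-\theta_0^*)^2]\to1$.
\item[(3)] If $\sigma^*$ is known, then (1) holds without [D2]$_b$ for a minimizer of $(\sigma^*)^{-2}Y^\top C_\theta^{-1}Y+\log\det C_\theta$.
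\end{enumerate}
\end{thm}

\subsection{Optimality}
The lower bounds are stated for $X_0=0$, so they apply to every class of initial values that contains zero. The infima run over all estimators based on $Y$.

\begin{thm}\label{th3}
Let $\alpha>0$ and $X_0=0$.
\begin{enumerate}
\item[(1)] There is $c>0$ such that, for all $\nu,\kappa,\eta,T,S$ and $\sigma$,
\[
\inf_{\tilde\theta}\sup_{\theta\in\Theta}\PP_{\theta,\sigma}\bigl(|\tilde\theta-\theta|\ge c(1+\cJ)^{-1/2}\bigr)\ge\frac14 .
\]
\item[(2)] Assume [D1]$_b$, [D2]$_b$ and $\cJ\to\infty$. For every non-empty open set $\mathcal U\subset\Theta\times(0,\infty)$,
\[
\liminf\ \inf_{\tilde\theta}\sup_{(\theta,\sigma)\in\mathcal U}\cI(\theta)\,\EE_{\theta,\sigma}[(\tilde\theta-\theta)^2]\ge1 .
\]
\end{enumerate}
\end{thm}

Hence, for $X_0=0$ and under [D1]$_b$ and [D2]$_b$,
\[
\inf_{\tilde\theta}\sup_{\theta,\sigma}\EE_{\theta,\sigma}[(\tilde\theta-\theta)^2]\asymp\frac1{1+\cJ}.
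\]
A uniformly consistent estimator exists if and only if $\cJ\to\infty$, and $\hat\theta_0$ is then asymptotically efficient.

\subsection{Equidistant observations}
Consider the data $X_{i/N}(j_1/M_1,j_2/M_2)$ of \cite{TKU}, with $N\ge1$ and $M_1,M_2\ge2$. Let $S$ be the set of interior grid points. For $\tau\in[0,1/2]$ let $\hat\theta_0^{(\tau)}$ be the estimator \eqref{contrast} for $T=\{i/N:1\le i\le N,\ i/N\ge\tau\}$. Early times are dropped only to reduce the influence of $X_0$. Define
\[
\Lambda=\frac{N\wedge\nu M_1^2\wedge\nu M_2^2}\Gamma,\qquad
\cR^2=\frac{(N\wedge\Gamma)(M_1\wedge\ell)(M_2\wedge\ell)}{\Gamma^2}\log(\ee+\Lambda).
\]

\begin{cor}\label{cor1}
Let $\alpha>0$, and fix $(\theta_0^*,\sigma^*)$ with $\theta_0^*$ in the interior of $\Theta$.
\begin{enumerate}
\item[(1)] We have $\cJ\asymp\cR^2$ uniformly in $\tau$. In particular, no estimator based on the full grid has a minimax rate faster than $1\wedge\cR^{-1}$.
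\item[(2)] Assume that either $N\ge2$ and $\liminf N/\Gamma>0$, or $(M_1\vee M_2)/\ell\to\infty$. If $\cR\to\infty$ and $\sum_l\mu_l^\alpha X_{0,l}^2=O_\PP(1)$, then $\hat\theta_0^{(1/2)}$ satisfies \eqref{clt} with $\cI(\theta_0^*)\asymp\cR^2$.
\item[(3)] If $\Lambda\to\infty$ and $\sum_l\mu_l^{\alpha-1/2}X_{0,l}^2=O_\PP(1)$, then for $\tau=\frac12\wedge(\log\Lambda)^{-1/4}$,
\[
\sqrt{\frac{\log\Lambda}\nu}\,\bigl(\hat\theta_0^{(\tau)}-\theta_0^*\bigr)\dto N(0,8\pi).
\]
The constant $8\pi$ is optimal for the full grid in the sense of Theorem \ref{th3}-(2).
\end{enumerate}
\end{cor}

\begin{rmk}
The assumptions of each part of Theorem 2.2 in \cite{TKU} imply those of Corollary \ref{cor1}-(3). There $\Gamma\to1$ and $N\to\infty$, each of their conditions [B1] and [C2] forces $\nu(M_1\wedge M_2)^2\to\infty$, and their initial condition gives $\EE\sum_l\mu_l^\alpha X_{0,l}^2<\infty$. Their normalization $\cR_{\beta,\nu}$ is $O(\nu^{-1/2})$. Hence $\cR_{\beta,\nu}(\hat\theta_0^{(\tau)}-\theta_0^*)\to0$ in probability for every weight $\beta$.
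\end{rmk}

\begin{rmk}
Unlike the estimator of \cite{TKU}, $\hat\theta_0$ has no closed form. If $\sigma$ is known and $X_0=0$, Theorem \ref{th2}-(3) shows that $1\wedge\cR^{-1}$ is the minimax rate for every grid. If $\sigma$ is unknown and [D2]$_b$ fails, we claim only the lower bound.
\end{rmk}

\section{Examples}\label{sec3}
In these examples $X_0=0$ and $\nu\to0$.

\paragraph{Vanishing advection.} Let $(\kappa,\eta)$ be fixed and $N\ge2$. Uniformly consistent estimation is possible if and only if $M_1M_2\to\infty$. For $M_1=M_2=M$, the minimax mean squared error has order
\[
M^{-2}\quad\text{if }\nu M^2\le1,\qquad\qquad
\frac{\nu}{\log(\ee+N\wedge\nu M^2)}\quad\text{if }\nu M^2\ge1 .
\]
Thus $N=2$ and $M\asymp\nu^{-1/2}$ already give the rate $\sqrt\nu$. A single snapshot gives this rate if $\nu M^2\to\infty$.

\paragraph{Fixed advection.} Let $(\nu\kappa,\nu\eta)\ne(0,0)$ be fixed. Then $\Gamma$ and $\ell$ have order $\nu^{-1}$, and $\cR^2$ has order
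\[
\nu^2(N\wedge\nu^{-1})(M_1\wedge\nu^{-1})(M_2\wedge\nu^{-1})\log(\ee+\Lambda).
\]
The rate $\sqrt\nu$ is attainable if and only if $N$, $M_1$ and $M_2$ all have order at least $\nu^{-1}$. This conclusion refers to the noise of \cite{TKU}, which depends on $(\kappa,\eta)$ through the $e_l$.

\paragraph{Choice of the design.} By Fubini's theorem,
\[
\cJ=\frac1{8\pi\nu}\int_0^{1/\Gamma}\bigl|\{t\in[0,1]:\dist(t,T)\le s\}\bigr|\,\bigl|\{x\in D:\dist(x,S)^2\le\nu s\}\bigr|\,\frac{\dd s}s .
\]
The two Lebesgue measures are at most $1\wedge2s\#T$ and $1\wedge\pi\nu s\#S$. Therefore
\[
\cJ\le\frac n{8\Gamma^2},\qquad
\cJ\le\frac1{8\pi\nu}\Bigl(1+\log_+\frac{\pi(\#T\wedge\nu\#S)}\Gamma\Bigr).
\]
By the first bound, the rate $\sqrt\nu$ requires $n\gtrsim\Gamma^2/\nu$ for every design. By the second, when $\Lambda\to\infty$ the square grid has asymptotically the largest information among all designs with the same numbers of times and sites.

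\section{Proofs}\label{sec4}
We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $|E|$ for Lebesgue measure. Symmetric operators are compared as quadratic forms. We fix an integer $q\ge\alpha+2$.

\subsection{Change of scale}\label{sec4.1}
Multiply times by $\Gamma$ and lengths by $\ell$, and keep the letters $T,S$ for the rescaled sets. Let $A=-\Delta$ be the Dirichlet Laplacian on $O=(0,\ell)^2$. Its eigenvalues and eigenfunctions are
\[
a_l=\mu_l/\ell^2,\qquad \eps_l(y,z)=2\ell^{-1}\sin(\pi l_1y/\ell)\sin(\pi l_2z/\ell).
\]
Put $\bar a_l=1+a_l$. Since $\#\{l:a_l\le R\}\le\ell^2R/(4\pi)$, every non-increasing $f\ge0$ satisfies
\begin{equation}\label{count}
\sum_lf(a_l)\eps_l(x)^2\le4\ell^{-2}\sum_lf(a_l)\le\int_0^\infty f(a)\,\dd a .
\end{equation}
We extend functions on $O$ to functions that are odd and $2\ell$-periodic in each variable. Then $A$ is the Fourier multiplier $|\xi|^2$.

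Let $d_T$ and $d_S$ be the distances to $T$ and $S$. For $p=(t,x)$ put $d(p)=d_T(t)\vee d_S(x)^2$, and let
\[
T_s=\{t\in(0,\Gamma):d_T(t)\le s\},\quad S_s=\{x\in O:d_S(x)^2\le s\},\quad E_s=T_s\times S_s,\quad V(s)=|E_s| .
\]
Then
\[
J:=\Gamma^2\cJ=\frac1{8\pi}\int_{E_1}\log\frac1{d(p)}\,\dd p=\frac1{8\pi}\int_0^1V(s)\frac{\dd s}s .
\]
Packing and covering with balls centred at maximal $1$-separated subsets of $T$ and $S$ gives, because $\Gamma,\ell\ge1$,
\begin{equation}\label{vol}
V(1/4)\asymp V(9)\asymp k,\qquad k\lesssim J,\qquad k\lesssim\Gamma\ell^2=\Gamma^2/\nu .
\end{equation}

Put $\vt=(1+\theta)/\Gamma$, so that $\nu\lambda_l-\theta=\Gamma(\bar a_l-\vt)$. We let $\vt$ range over the bounded interval $\Xi=\{\vt:\Gamma|\vt|\le1+\max_{\theta\in\Theta}|\theta|\}$. It contains $0$, and $\ee^{\vt v}\asymp1$ for $\vt\in\Xi$ and $0\le v\le2\Gamma$. After each observation is multiplied by a known positive constant, $C_\theta$ becomes the Gram matrix $\Sigma_\vt$ of the vectors
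\[
g_p(u)=\mathbf 1_{\{u<t\}}\sum_la_l^{-\alpha/2}\ee^{-(\bar a_l-\vt)(t-u)}\eps_l(x)\eps_l,\qquad p=(t,x)\in T\times S,
\]
in $\mathfrak H=L^2((0,\Gamma)\times O)$. This changes neither $\cI$ nor $\hat\theta_0$. Let $P$ be the orthogonal projection onto the span of the $g_p$, and define
\[
Lf(t)=\int_0^t\ee^{-(t-u)(A+1-\vt)}f(u)\,\dd u,\qquad\text{so that}\qquad \langle g_p,f\rangle=(A^{-\alpha/2}Lf)(p).
\]
Every smooth function with compact support in $(0,\Gamma]\times O$ has the form $A^{-\alpha/2}Lf$. Hence the $g_p$ are linearly independent and $\Sigma_\vt$ is invertible.

On the $l$-th mode, $L$ acts as the operator $L_l$ on $L^2(0,\Gamma)$ with kernel $\mathbf 1_{\{u<t\}}\ee^{-(\bar a_l-\vt)(t-u)}$. For an integral operator $K$ on $L^2(0,\Gamma)$ put $[K]=\sup_t\|K(t,\cdot)\|$. Young's and Minkowski's inequalities give
\begin{equation}\label{Lb}
\|L_l\|\lesssim\bar a_l^{-1},\quad [L_l]+[L_l^*]\lesssim\bar a_l^{-1/2},\quad [L_lK]\lesssim\bar a_l^{-1}[K],\quad [KK']\le[K]\|K'\| .
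\end{equation}
Direct computation shows that $\partial_\vt^jg_p=j!(L^*)^jg_p$. By the Leibniz rule, the matrix
\[
H_j=H_j(\vt)=\Sigma_\vt^{-1/2}(\partial_\vt^j\Sigma_\vt)\Sigma_\vt^{-1/2}
\]
is unitarily equivalent to $PG_jP$ on the range of $P$, where $G_j=j!\sum_{i=0}^jL^i(L^*)^{j-i}$. We write $G=G_1=L+L^*$. In particular $\|H_j\|\lesssim1$ for $j\le3$. Integrating the bound $|\partial_\vt\log(u^\top\Sigma_\vt u)|\le\|H_1\|$ yields
\begin{equation}\label{comp}
c\,\Sigma_\vt\le\Sigma_{\vt'}\le C\,\Sigma_\vt,\qquad\vt,\vt'\in\Xi .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}
The theorem follows from two propositions.

\begin{prop}\label{prop1}
For all $T$, $S$ and $\vt\in\Xi$,
\[
\bigl|\|H_1\|_\HS-\sqrt{2J}\bigr|\lesssim\sqrt k,\qquad
\|H_2\|_\HS+\|H_3\|_\HS\lesssim\sqrt k,\qquad|\tr H_1|\lesssim\sqrt{nk}.
\]
\end{prop}

\begin{prop}\label{prop2}
Assume [D1]$_b$, and let $\vt,\vt+h\in\Xi$. Then
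\[
\mathcal D(\gamma):=\bigl\|\Sigma_\vt^{-1/2}\Sigma_{\vt+h}\Sigma_\vt^{-1/2}-\gamma I\bigr\|_\HS\gtrsim|h|\sqrt J
\]
for $\gamma=1$. If [D2]$_b$ also holds, the bound is valid for all $\gamma\in\mathbb R$.
\end{prop}

Indeed, $2\Gamma^2\cI(\theta)=\|H_1-n^{-1}(\tr H_1)I\|_\HS^2$. Thus (1) follows from \eqref{vol} and Proposition \ref{prop1}. For (2), take $\gamma=1+hn^{-1}\tr H_1$ in Proposition \ref{prop2} and let $h\to0$.

\subsubsection{Proof of Proposition \ref{prop1}}
Let $K^{(l)}$ denote the operator on $\mathfrak H$ that acts as $K$ on the $l$-th mode and vanishes on the others. We use two lemmas, which are proved in Subsection \ref{sec-lem}.

\begin{lem}\label{lem1}
For each $\vt\in\Xi$ there are $\rho_l\ge0$ such that $\|PK^{(l)}\|_\HS\le\rho_l[K]$ for all $K$, and
\[
\sum_{\bar a_l\le R}\rho_l^2\lesssim Rk\quad(R\ge1),\qquad
\Bigl(\sum_l\rho_l^2/\bar a_l\Bigr)^{1/2}\le\sqrt{2J}+C\sqrt k .
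\]
\end{lem}

\begin{lem}\label{lem2}
For $\vt=0$ we have $\|PGP\|_\HS\ge\sqrt{2J}-C\sqrt k$.
\end{lem}

\textbf{Step 1.} By \eqref{Lb}, the $l$-th component $K$ of each of $G_2$, $G_3$ and $G^2$ satisfies $[K]^2\lesssim\bar a_l^{-3}$. Lemma \ref{lem1} and dyadic summation give $\sum_l\rho_l^2\bar a_l^{-3}\lesssim k$. Since $0\le(PGP)^2\le PG^2P$, it follows that
\begin{equation}\label{second}
\|H_2\|_\HS+\|H_3\|_\HS+\|H_1^2\|_\HS\lesssim\sqrt k .
\end{equation}

\textbf{Step 2.} For $\vt=0$, the $l$-th component of $G$ has kernel $\ee^{-\bar a_l|t-u|}$, so $[L_l+L_l^*]^2\le1/\bar a_l$. The two lemmas therefore give the first assertion at $\vt=0$. Moreover,
\[
\partial_\vt\|H_1\|_\HS^2=2\tr\{H_1(H_2-H_1^2)\}.
\]
By \eqref{second}, $\vt\mapsto\|H_1\|_\HS$ is Lipschitz with constant $C\sqrt k$. The first assertion thus holds on all of $\Xi$.

\textbf{Step 3.} Comparing kernels, we find
\[
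L_l+L_l^*=2(\bar a_l-\vt)L_l^*L_l+K_lK_l^*,\qquad K_l(t,u)=\Gamma^{-1/2}\ee^{-(\bar a_l-\vt)(\Gamma-t)} .
\]
Since $[K_l]\lesssim1$, Lemma \ref{lem1} and \eqref{Lb} give $|\tr\{P(L_l+L_l^*)^{(l)}\}|\lesssim\rho_l^2$. On the modes with $\bar a_l>R$, the norm of $G$ is at most $C/R$. As $P$ has rank $n$, we get $|\tr H_1|\lesssim Rk+n/R$. Take $R=\sqrt{n/k}\ge1$. \qed

\subsubsection{Proof of Proposition \ref{prop2}}
\textbf{Step 1.} By Taylor's formula, \eqref{comp} and \eqref{second},
\[
\bigl\|\Sigma_\vt^{-1/2}\Sigma_{\vt+h}\Sigma_\vt^{-1/2}-I-hH_1\bigr\|_\HS\lesssim h^2\sqrt k\lesssim|h|\sqrt k .
\]
The function $\mathcal D$ is minimal at $\gamma_*=n^{-1}\tr(\Sigma_\vt^{-1}\Sigma_{\vt+h})$. Proposition \ref{prop1} gives
\begin{equation}\label{gstar}
|\gamma_*-1|\lesssim|h|\sqrt{k/n},\qquad\mathcal D(\gamma_*)\ge|h|\bigl(\sqrt{2J}-C\sqrt k\bigr).
\end{equation}
It is therefore enough to prove $\mathcal D(\gamma)\gtrsim|h|\sqrt k$.

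\textbf{Step 2.} We choose well separated sites. Let $R_0\ge1$ be a constant that is fixed below. By [D1]$_b$ and greedy selection, there is an $R_0$-separated set $S'\subset S^b$ with $m:=\#S'\gtrsim\nn(S)$. Let $\mathsf P_v$ and $\mathsf Q_v$ be the kernels of $\ee^{-vA}$ and $A^{-\alpha}\ee^{-vA}$, restricted to $S'\times S'$. Put $\overline{\mathsf Q}=\int_0^\infty\ee^{-v}\mathsf Q_v\dd v$ and $v_0=2/b$. We claim that
\begin{equation}\label{bern}
\overline{\mathsf Q}\lesssim\mathsf Q_{v_0}\le\mathsf Q_v\qquad(0<v\le v_0).
\end{equation}
The second inequality is clear. For the first, note that
\[
\frac{a^{-\alpha}}{1+a}\lesssim a^{-\alpha}\ee^{-v_0a}+\int_0^\infty v^\alpha\ee^{-v(1+a)}\dd v,\qquad a^{-\alpha}\gtrsim\ee^{-a}\qquad(a>0).
\]
The Dirichlet heat kernel is non-negative and is bounded by the free heat kernel. Hence the off-diagonal row sums of $\mathsf P_v$ are at most $CR_0^{-2}$, uniformly in $v$, and $\|\mathsf P_v\|\lesssim1+1/v$. As $\alpha>0$, we get $\overline{\mathsf Q}\lesssim\mathsf Q_{v_0}+I$. By comparison with a disc of radius $b$, the diagonal entries of $\mathsf P_{v_0+1}$ are bounded below by a positive constant that depends only on $b$. For large $R_0=R_0(b)$, diagonal dominance gives $\mathsf Q_{v_0}\gtrsim\mathsf P_{v_0+1}\gtrsim I$. This proves \eqref{bern}.

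\textbf{Step 3.} We reduce the problem to scalar integrals. On the sites $S'$, the $(t,t')$ block of $\Sigma_{\vt+h}-\gamma\Sigma_\vt$ is
\[
\mathsf D_{t,t'}=\frac12\int_{|t-t'|}^{t+t'}(\ee^{hv}-\gamma)\ee^{(\vt-1)v}\mathsf Q_v\,\dd v .
\]
Let $T'\subset T$ be $b$-separated. The temporal covariance of the $l$-th mode is at most $Ca_l^{-\alpha}\bar a_l^{-1}\ee^{-|t-t'|}$. Bounding row sums mode by mode, we see that the submatrix of $\Sigma_\vt$ on $T'\times S'$ is at most $C\,I\otimes\overline{\mathsf Q}$. If $\mathsf R$ denotes restriction to $T'\times S'$, the matrix $(I\otimes\overline{\mathsf Q})^{-1/2}\mathsf R\Sigma_\vt^{1/2}$ thus has bounded norm. Conjugating with it and using $\|\mathsf M\|_\HS^2\ge(\tr\mathsf M)^2/m$ for $m\times m$ matrices, we obtain
\begin{equation}\label{blocks}
\mathcal D(\gamma)^2\gtrsim\sum_{t,t'\in T'}\bigl\|\overline{\mathsf Q}^{-1/2}\mathsf D_{t,t'}\overline{\mathsf Q}^{-1/2}\bigr\|_\HS^2
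\ge m\sum_{t,t'\in T'}\Bigl(\int_{|t-t'|}^{t+t'}(\ee^{hv}-\gamma)\,\mathsf m(\dd v)\Bigr)^2 .
\end{equation}
Here $\mathsf m(\dd v)=(2m)^{-1}\ee^{(\vt-1)v}\tr(\overline{\mathsf Q}^{-1}\mathsf Q_v)\dd v$ on $[0,2\Gamma]$. Its total mass is at most $C$. By \eqref{bern}, its density is at least $c$ for $v\le v_0$.

\textbf{Step 4.} Let $t\in T^b$, and let $m_1$ be the $\mathsf m$-average of $\ee^{hv}$ over $[0,2t]$. This interval has mass $\asymp1$. The function $\ee^{hv}-1$ has constant sign, and its modulus is at least $c|h|$ on $[b/2,b]$. Hence $|m_1-1|\gtrsim|h|$. Take a $1$-separated $T'\subset T^b$ with $\#T'\ge b\,\nn(T)$, and keep the terms $t=t'$ in \eqref{blocks}. This gives $\mathcal D(1)\gtrsim|h|\sqrt k$. By \eqref{gstar}, we can fix $\mathsf c_b$ so large that $n\ge\mathsf c_bk$ implies $|\gamma_*-1|\le|m_1-1|/2$ for all $t\in T^b$. In that case also $\mathcal D(\gamma_*)\gtrsim|h|\sqrt k$.

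It remains to treat the first alternative in [D2]$_b$. Let $t\in T^{b,+}$ and $t+\delta\in T$ with $b\le\delta\le1/b$. Let $m_2$ be the $\mathsf m$-average of $\ee^{hv}$ over $[\delta,2t+\delta]$. This interval contains $[\delta,\delta+b]\subset[0,v_0]$, so it also has mass $\asymp1$. Let $\mathsf F_1$ and $\mathsf F_2$ be the distribution functions of $\mathsf m$ conditioned on the two intervals. Both endpoints of the second interval are larger than those of the first, so $\mathsf F_1\ge\mathsf F_2$. On $[b/2,b]$ we have $\mathsf F_1\ge c$ and $\mathsf F_2=0$. Therefore
\[
|m_1-\gamma|+|m_2-\gamma|\ge|m_2-m_1|=|h|\int_0^{2\Gamma}\ee^{hv}(\mathsf F_1-\mathsf F_2)(v)\,\dd v\gtrsim|h| .
\]
Choose a $(2/b)$-separated subset of $T^{b,+}$ with at least $c\,\nn(T)$ points, and let $T'$ consist of these points and their partners $t+\delta$. Then $T'$ is $b$-separated, and \eqref{blocks} gives $\mathcal D(\gamma)^2\gtrsim h^2k$ for every $\gamma$. \qed

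\subsubsection{Proofs of Lemmas \ref{lem1} and \ref{lem2}}\label{sec-lem}
Both proofs use the auxiliary results of Subsection \ref{sec-aux}. The first rests on the minimal norm property of interpolation in a reproducing kernel Hilbert space. Such spaces are used for SPDE information bounds in \cite{ATW}, and the operator $L$ is used for this purpose in \cite{PR}. The second uses a localization operator built from Calder\'on's reproducing formula; see \cite{Dau}.

\begin{proof}[\textbf{Proof of Lemma \ref{lem1}}]
\textbf{Step 1.} Let $\zeta$ be a Lipschitz function on $[0,\Gamma]$ with $\zeta=1$ on $T$. Let $\tilde\eps_l$ be in the domain of $A$, with $A^{-\alpha/2}\tilde\eps_l=A^{-\alpha/2}\eps_l$ on $S$. For $f\in L^2(0,\Gamma)$ put
\[
\tilde f=(\zeta f+\zeta'L_lf)\otimes\tilde\eps_l+(\zeta L_lf)\otimes(A-a_l)\tilde\eps_l .
\]
Then $L\tilde f=(\zeta L_lf)\otimes\tilde\eps_l$, so $\langle g_p,\tilde f\rangle=\langle g_p,f\otimes\eps_l\rangle$ for all $p\in T\times S$. Hence $\|P(f\otimes\eps_l)\|=\|P\tilde f\|\le\|\tilde f\|$. Apply this to the images under $K$ of an orthonormal basis, and use $\|\zeta K\|_\HS\le\|\zeta\|[K]$ and \eqref{Lb}. We get $\|PK^{(l)}\|_\HS\le\rho_l[K]$ with
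\begin{equation}\label{rho}
\rho_l=\|\zeta\|\|\tilde\eps_l\|+C\bar a_l^{-1}\bigl(\|\zeta'\|\|\tilde\eps_l\|+\|\zeta\|\|(A-a_l)\tilde\eps_l\|\bigr).
\end{equation}

For $0<s\le1$ let $\zeta_s=1\wedge(2-d_T/s)_+$. Extend the indicator of $\{d_S\le\frac32\sqrt s\}$ evenly and $2\ell$-periodically in each variable. Convolve it with a radial mollifier of radius $\sqrt s/4$, and call the result $\chi_s$. Then $0\le\chi_s\le1$, $\chi_s=1$ near $S_s$, $\chi_s=0$ near $O\setminus S_{4s}$, and $|\nabla^j\chi_s|\lesssim s^{-j/2}$ for $j\le q$.

\textbf{Step 2.} Let $a_l\ge1$ and $s=1/a_l$. Choose $\zeta=\zeta_s$ and $\tilde\eps_l=(sA)^{\alpha/2}(\chi_s\eps_l)$. The function $\eps_l$ is a sum of four terms $\pm(2\ell)^{-1}\ee^{\mathrm i\xi\cdot x}$ with $s|\xi|^2=1$. For such $\xi$, for $\xi'\in\mathbb R^2$ and for $\gamma\in\{\alpha/2,\alpha/2+1\}$,
\[
\bigl|(s|\xi+\xi'|^2)^\gamma-1\bigr|\lesssim\sqrt s|\xi'|+(\sqrt s|\xi'|)^q .
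\]
Expand $\chi_s$ in its Fourier series. Parseval's identity gives
\[
\|\{(sA)^\gamma-1\}(\chi_s\eps_l)\|^2\lesssim\ell^{-2}\bigl(s\|\nabla\chi_s\|^2+s^q\|\nabla^q\chi_s\|^2\bigr)\lesssim\ell^{-2}|S_{4s}\setminus S_s| .
\]
The same bound follows for $s^2\|(A-a_l)\tilde\eps_l\|^2$. Moreover, $\|\zeta\|^2\le|T_{4s}|$ and $s^2\|\zeta'\|^2\le|T_{4s}\setminus T_s|$. Both $|T_{4s}||S_{4s}\setminus S_s|$ and $|T_{4s}\setminus T_s||S_{4s}|$ are at most $V(4s)-V(s)$. Thus \eqref{rho} yields
\begin{equation}\label{rho2}
\rho_l\le\Bigl(\int_{E_{4/a_l}}\eps_l(x)^2\dd p\Bigr)^{1/2}+\frac C\ell\bigl\{V(4/a_l)-V(1/a_l)\bigr\}^{1/2}.
\end{equation}
In particular $\rho_l^2\lesssim k/\ell^2$, and hence $\sum_{1\le a_l\le R}\rho_l^2\lesssim Rk$. By Fubini's theorem, Lemma \ref{lem3}, \eqref{count} and \eqref{vol},
\begin{align*}
\sum_{a_l\ge1}\frac1{a_l}\int_{E_{4/a_l}}\eps_l(x)^2\dd p
&=\int_{E_4}\sum_{1\le a_l\le4/d(p)}\frac{\eps_l(x)^2}{a_l}\,\dd p\le2J+Ck,\\
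\sum_{a_l\ge1}\frac{V(4/a_l)-V(1/a_l)}{\ell^2a_l}
&\le\int_{E_4}\sum_{1/d(p)<a_l\le4/d(p)}\frac1{\ell^2a_l}\,\dd p\lesssim k .
\end{align*}
Minkowski's inequality and \eqref{rho2} now give $(\sum_{a_l\ge1}\rho_l^2/\bar a_l)^{1/2}\le\sqrt{2J}+C\sqrt k$.

\textbf{Step 3.} It remains to show that $\sum_{a_l<1}\rho_l^2\lesssim k$. All sums over $l$ in this step are restricted to $a_l<1$. Let $x_1,\dots,x_{\nn(S)}$ be a maximal $1$-separated subset of $S$. In the span of $\{\eps_l:a_l<1\}$, consider the subspace of those $f$ for which $A^{-\alpha/2}f$ and its derivatives of order less than $q$ vanish at every $x_i$. Let $\Pi$ be the projection onto the orthogonal complement of this subspace. Its rank is at most $C\nn(S)$. Choose $\zeta=\zeta_1$ and
\[
\tilde\eps_l=\Pi\eps_l+A^{\alpha/2}(\chi_1u_l),\qquad u_l=A^{-\alpha/2}(1-\Pi)\eps_l .
\]
This choice is admissible because $\chi_1=1$ on $S$. Composition with $1-\Pi$ does not increase the norm of a linear functional, so for every $x$,
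\[
\sum_l|\nabla^qu_l(x)|^2\le\sum_la_l^{-\alpha}|\nabla^q\eps_l(x)|^2\lesssim\ell^{-2}\sum_la_l^{q-\alpha}\lesssim1 .
\]
Every $x\in S_4$ lies within distance $3$ of some $x_i$. Taylor's formula for the vector $(u_l)_l$ gives $\sum_l|\nabla^ju_l(x)|^2\lesssim1$ on $S_4$ for all $j\le q$. As $q\ge\alpha+2$,
\[
\sum_l\|(1+A)\tilde\eps_l\|^2\lesssim\operatorname{rank}\Pi+\sum_l\sum_{j\le q}\|\nabla^j(\chi_1u_l)\|^2\lesssim\nn(S)+|S_4|\lesssim\nn(S).
\]
Since $\|\zeta_1\|^2+\|\zeta_1'\|^2\lesssim\nn(T)$, the claim follows from \eqref{rho}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem2}}]
\textbf{Step 1.} Let $w=\Delta^qw_0$, where $w_0\ne0$ is real, smooth, radial and supported in the disc of radius $1/2$. Write its Fourier transform as $\varphi(|\xi|^2)$, and put $\psi(a)=a^{-\alpha/2}\varphi(a)$. Then $|\psi(a)|\lesssim a^2\wedge a^{-2}$. Normalize $w_0$ so that $\int_0^\infty\psi(a)^2a^{-2}\dd a=2$. For $0<s\le1$ and $p=(t,x)$ define $\phi=\phi_{s,p}\in\mathfrak H$ by
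\[
\phi(u)=\mathbf 1_{\{u<t\}}\sum_l\psi(sa_l)\ee^{-\bar a_l(t-u)}\eps_l(x)\eps_l .
\]
Then $\langle\phi,f\rangle=(\psi(sA)Lf)(p)$. By \eqref{count} and \eqref{Lb}, $\|\phi\|\lesssim1$ and $\|G\phi\|\lesssim s$. Set
\[
\Phi=\int_0^1\!\!\int_{E_s}\langle\phi,\cdot\rangle\phi\,\dd p\,\frac{\dd s}{s^2},\qquad
J_0=\tr(G\Phi),\qquad
\mathcal E=\int_0^1\!\!\int_{E_s}\|(1-P)\phi\|^2\dd p\,\frac{\dd s}s .
\]
The operator $\Phi$ is of trace class because $V(s)\le2\pi ns^2$. For $F=Lf$ we have $f=\partial_tF+(1+A)F$ and $F(0)=0$. Hence
\[
\langle f,\Phi f\rangle\le\int_0^\infty\|\psi(sA)F\|^2\frac{\dd s}{s^2}=2\|A^{1/2}F\|^2\le2\langle f,F\rangle=\langle f,Gf\rangle .
\]
Thus $0\le\Phi\le G$, and so $\|\Phi\|_\HS^2\le J_0$. Since $G\ge0$,
\[
\langle P\phi,GP\phi\rangle\ge\langle\phi,G\phi\rangle-2\|(1-P)\phi\|\|G\phi\| .
\]
Integration and the Cauchy--Schwarz inequality give
\begin{equation}\label{test}
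\|PGP\|_\HS\sqrt{J_0}\ge\tr(PGP\Phi)\ge J_0-C\sqrt{\mathcal EJ}.
\end{equation}
We show below that $J_0\ge2J-C_1k$ and $\mathcal E\lesssim k$. If $J\ge C_1k$, then $J_0\ge J$, and the lemma follows on dividing \eqref{test} by $\sqrt{J_0}$. If $J<C_1k$, the lemma is trivial.

\textbf{Step 2.} We bound $J_0$ from below. From the kernel of $G$,
\[
\langle\phi,G\phi\rangle=\sum_l\psi(sa_l)^2\eps_l(x)^2\int_0^t2v\ee^{-2\bar a_lv}\dd v .
\]
Write $d=d(p)$ and integrate first over $s\in[d,1]$. This gives
\[
J_0=\int_{E_1}\sum_l\frac{\eps_l(x)^2}{a_l}\,\omega_1(a_l)\omega_2(a_l)\,\dd p,
\]
where
\[
\omega_1(a)=\frac12\int_{ad}^a\frac{\psi(r)^2}{r^2}\dd r,\qquad
\omega_2(a)=\frac{a^2}{(1+a)^2}\Bigl[1-\{1+2(1+a)t\}\ee^{-2(1+a)t}\Bigr].
\]
Both factors lie in $[0,1]$. For $1\le a\le1/d$ they satisfy
\[
1-\omega_1(a)\omega_2(a)\lesssim ad+a^{-1/2}(1+t^{-1/2}).
\]
Discard all other modes. By \eqref{count}, replacing $\omega_1\omega_2$ by $1$ changes the remaining sum by at most $C(1+t^{-1/2})$. The integral of this error over $E_1$ is at most $Ck$. Lemma \ref{lem3} now gives $J_0\ge2J-C_1k$.

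\textbf{Step 3.} We bound $\mathcal E$. Let $p=(t,x)\in E_s$, and let $f$ be a unit vector with $Pf=0$. Put $F=Lf$. Then $A^{-\alpha/2}F$ vanishes on $T\times S$. Expanding $\int_0^u\|\partial_tF+(1+A)F\|^2\le1$ shows that
\[
\|\partial_tF\|_{\mathfrak H}\le1,\qquad\sup_u\|A^{1/2}F(u)\|\le1 .
\]
Let $t'$ be a point of $T$ nearest to $t$. By \eqref{count},
\[
\bigl|\psi(sA)\{F(t)-F(t')\}(x)\bigr|^2\lesssim s^{-1}\|F(t)-F(t')\|^2\le d_T(t)/s .
\]
Choose a closed square $\mathsf B\subset\overline O$ of side $\sqrt s$ that contains all points of $O$ within distance $\sqrt s/2$ of $x$. Put $\varrho=\max_{\mathsf B}d_S\le3\sqrt s$. The operator $\varphi(sA)$ is convolution of the odd periodic extension with $s^{-1}w(\cdot/\sqrt s)$. The parts of the disc of radius $\sqrt s/2$ around $x$ that lie outside $O$ are reflected into $\mathsf B$. If $\varrho\le c_0\sqrt s$, Lemma \ref{lem4} therefore gives
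\[
|\psi(sA)F(t')(x)|^2\lesssim s^{-\alpha-1}\|A^{-\alpha/2}F(t')\|_{L^2(\mathsf B)}^2\lesssim(\varrho^2/s)^{\alpha+1}.
\]
Taking the supremum over $f$, we obtain
\[
\|(1-P)\phi\|^2\lesssim d_T(t)/s+(\varrho^2/s)^{\alpha+1}.
\]
This also holds for $\varrho>c_0\sqrt s$, since $\|\phi\|\lesssim1$.

The function $d_S$ is $1$-Lipschitz, so it is at least $\varrho/2$ on a part of $\mathsf B$ of area at least $c\varrho^2$. Hence $(\varrho^2/s)^{\alpha+1}\lesssim s^{-1}\int_{\mathsf B}(d_S^2/s)^\alpha$. The set $\mathsf B\cap O$ lies in $S_{9s}$ and within distance $\sqrt{2s}$ of $x$. Two applications of Fubini's theorem yield
\[
\mathcal E\lesssim\int_0^1\!\!\int_{E_{9s}}\Bigl(\frac{d(p)}s\Bigr)^{\alpha\wedge1}\dd p\,\frac{\dd s}s
\le\int_{E_9}\int_{d(p)/9}^\infty\Bigl(\frac{d(p)}s\Bigr)^{\alpha\wedge1}\frac{\dd s}s\,\dd p\lesssim V(9)\lesssim k .\qedhere
\]
\end{proof}

\subsubsection{Auxiliary results}\label{sec-aux}
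The first result is a form of the local Weyl law.

\begin{lem}\label{lem3}
Let $\delta(x)=\dist(x,\partial O)$. For $R\ge1$ and $x\in O$,
\[
\Bigl|\sum_{1\le a_l\le R}\frac{\eps_l(x)^2}{a_l}-\frac{\log R}{4\pi}\Bigr|\lesssim1+\log_+\frac1{\delta(x)} .
\]
The integral of the right-hand side over $E_4$ is at most $Ck$.
\end{lem}

\begin{proof}
For $a>0$,
\[
\Bigl|\frac{\mathbf 1_{[1,R]}(a)}a-\int_{1/R}^1\ee^{-va}\dd v\Bigr|\lesssim\ee^{-a}+R^{-1}\ee^{-a/R}.
\]
By \eqref{count}, the sum equals $\int_{1/R}^1\mathsf p_v(x,x)\dd v+O(1)$, where $\mathsf p_v$ is the Dirichlet heat kernel. The free heat kernel from $x$ is at most $\delta(x)^{-2}$ on $\partial O$ at all times. By the maximum principle,
\[
0\le(4\pi v)^{-1}-\mathsf p_v(x,x)\le v^{-1}\wedge\delta(x)^{-2}.
\]
Integration in $v$ proves the bound. For the last claim, use $|T_4|\lesssim\nn(T)$ and cover $S_4$ by $\nn(S)$ discs of radius $3$.
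\end{proof}

The second is a known inequality for functions with scattered zeros; see Narcowich et al.\ \cite{NWW}. We include its short proof for the range of exponents needed here.

\begin{lem}\label{lem4}
There is $c_0=c_0(\alpha)>0$ with the following property. Let $\mathsf B\subset\overline O$ be a closed square of side $r$ with $\varrho=\max_{\mathsf B}d_S\le c_0r$. If $u$ is in the domain of $A^{(\alpha+1)/2}$ and vanishes on $S$, then $\|u\|_{L^2(\mathsf B)}\lesssim\varrho^{\alpha+1}\|A^{(\alpha+1)/2}u\|$.
\end{lem}

\begin{proof}
Let $|u|_{\mathsf B'}$ be the $L^2$ Sobolev--Slobodeckij seminorm of order $\alpha+1$ on a square $\mathsf B'$. On the unit square there is a polynomial $u_0$ of degree less than $\alpha+1$ such that $\|u-u_0\|_{H^{\alpha+1}}$ is at most $C$ times this seminorm. This is the Bramble--Hilbert lemma; see \cite[Theorem 6.1]{DS} for fractional orders. As $\alpha+1>1$, the Sobolev embedding and scaling give
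\[
\sup_{\mathsf B'}|u-u_0|\lesssim(r')^\alpha|u|_{\mathsf B'}
\]
on any square $\mathsf B'$ of side $r'$.

Divide $\mathsf B$ into equal squares $\mathsf B'$ of side $r'\in[\varrho/c_0,2\varrho/c_0]$. If $c_0\le1/2$, each point of $\mathsf B'$ is within distance $3\varrho$ of $S\cap\mathsf B'$. By equivalence of norms on polynomials, $\sup_{\mathsf B'}|\nabla u_0|\le C\sup_{\mathsf B'}|u_0|/r'$. For small $c_0$ it follows that
\[
\sup_{\mathsf B'}|u_0|\le2\max_{S\cap\mathsf B'}|u_0|\le2\sup_{\mathsf B'}|u-u_0| .
\]
Thus $\|u\|_{L^2(\mathsf B')}^2\lesssim\varrho^{2\alpha+2}|u|_{\mathsf B'}^2$. Finally $\sum_{\mathsf B'}|u|_{\mathsf B'}^2\le|u|_{\overline O}^2\lesssim\|A^{(\alpha+1)/2}u\|^2$, by Parseval's identity for the periodic extension. By scaling, the last constant does not depend on $\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
We work in the original variables and condition on $X_0$. Put $C_*=C_{\theta_0^*}$ and $Z=(\sigma^*)^{-1}C_*^{-1/2}Y=\xi+\mathbf m$, where $\xi\sim N(0,I)$.

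\textbf{Step 1.} We show that $|\mathbf m|^2\lesssim\cB$. The matrix $C_*$ is the Gram matrix in $L^2((0,1)\times\mathbb N^2)$ of the functions
\[
(u,l)\mapsto\mathbf 1_{\{u<t\}}\mu_l^{-\alpha/2}\ee^{(\theta_0^*-\nu\lambda_l)(t-u)}e_l(x).
\]
The conditional mean of $X_t(x)$ is the inner product of this function with
\[
f(u,l)=2t_*^{-1}\mathbf 1_{[t_*/2,t_*]}(u)\,\mu_l^{\alpha/2}\ee^{(\theta_0^*-\nu\lambda_l)u}X_{0,l}.
\]
Hence $\sigma^*|\mathbf m|$ is the norm of a projection of $f$, and $|\mathbf m|^2\le\|f\|^2/(\sigma^*)^2\lesssim\cB$.

\textbf{Step 2.} The contrast $U(\theta)$ is a positive multiple of $Z^\top B_\theta Z$, where
\[
B_\theta=(\det C_\theta/\det C_*)^{1/n}\,C_*^{1/2}C_\theta^{-1}C_*^{1/2}.
\]
We have $\det B_\theta=1$ and $B_{\theta_0^*}=I$. By \eqref{comp}, $cI\le B_\theta\le CI$. For $1\le j\le3$, the matrix $\Sigma_\vt^{1/2}(\partial_\vt^j\Sigma_\vt^{-1})\Sigma_\vt^{1/2}$ is a polynomial in $H_1,H_2,H_3$ without constant term. By Proposition \ref{prop1} and \eqref{vol}, such a polynomial has bounded norm and Hilbert--Schmidt norm at most $C\sqrt J$. The derivative $\partial_\vt^j\log\det\Sigma_\vt$ is the trace of such a polynomial, so $n^{-1}|\partial_\vt^j\log\det\Sigma_\vt|\lesssim1\wedge\sqrt{J/n}$. Since $\partial_\theta=\Gamma^{-1}\partial_\vt$, we obtain
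\begin{equation}\label{Bb}
\|B_\theta^{(j)}\|\lesssim1,\qquad\|B_\theta^{(j)}\|_\HS\lesssim\sqrt\cJ\qquad(j=1,2,3).
\end{equation}
Moreover, $2\cI(\theta)=\tr\{(B_\theta^{-1}B_\theta')^2\}$, and hence
\begin{equation}\label{Ilip}
|\cI'(\theta)|\lesssim\cJ .
\end{equation}

\textbf{Step 3.} The estimator minimizes $\mathcal F+R$, where
\[
\mathcal F(\theta)=\tr B_\theta-n-\log\det B_\theta,\qquad R(\theta)=Z^\top B_\theta Z-\tr B_\theta .
\]
On compact subsets of $(0,\infty)$ we have $x-1-\log x\asymp(x^{-1}-1)^2$. Proposition \ref{prop2} thus gives
\begin{equation}\label{sep}
\mathcal F(\theta)\asymp\|B_\theta^{-1}-I\|_\HS^2\gtrsim\cJ(\theta-\theta_0^*)^2,\qquad\theta\in\Theta .
\end{equation}
For $j=1,2,3$,
\begin{equation}\label{Rj}
R^{(j)}=\bigl(\xi^\top B^{(j)}\xi-\tr B^{(j)}\bigr)+2\xi^\top B^{(j)}\mathbf m+\mathbf m^\top B^{(j)}\mathbf m .
\end{equation}
The first term has variance $2\|B^{(j)}\|_\HS^2$, and $|B^{(j)}\mathbf m|\lesssim\cJ^{1/4}|\mathbf m|$ by \eqref{Bb}. All moments of a Gaussian polynomial of degree two are comparable, so the $L^r$ norm of $R^{(j)}(\theta)$ is at most $C_r(\sqrt\cJ+\cB)$. For $j=1,2$ the same bound holds for
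\[
\sup_\Theta|R^{(j)}|\le|R^{(j)}(\theta_0^*)|+\int_\Theta|R^{(j+1)}(\theta)|\,\dd\theta .
\]
Since $\mathcal F(\hat\theta_0)\le R(\theta_0^*)-R(\hat\theta_0)$, \eqref{sep} yields $|\hat\theta_0-\theta_0^*|\lesssim\cJ^{-1}\sup_\Theta|R'|$. This proves (1).

For (3), omit the determinant factor from $B_\theta$. The contrast in (3) then equals $\mathcal F+R$ up to an additive constant. The bound \eqref{sep} now needs only the case $\gamma=1$ of Proposition \ref{prop2}, and the rest of the argument is unchanged.

\textbf{Step 4.} We prove (2). By (1), $\hat\theta_0-\theta_0^*=O_\PP(\cJ^{-1/2})$, so $\hat\theta_0$ is an interior point with probability tending to one. From $\mathcal F'=\tr\{(I-B^{-1})B'\}$ and \eqref{Bb},
\[
\mathcal F'(\theta_0^*)=0,\qquad\mathcal F''(\theta_0^*)=2\cI(\theta_0^*),\qquad\sup_\Theta|\mathcal F'''|\lesssim\cJ .
\]
Also $\sup_\Theta|R''|=O_\PP(\sqrt\cJ)$. The equation $(\mathcal F+R)'(\hat\theta_0)=0$ therefore reads
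\[
(\hat\theta_0-\theta_0^*)\bigl\{2\cI(\theta_0^*)+O_\PP(\sqrt\cJ)\bigr\}=-R'(\theta_0^*).
\]
The last two terms in \eqref{Rj} are $o_\PP(\sqrt\cJ)$. For $j=1$ and $\theta=\theta_0^*$, the first term has the law of $\sum_i\beta_i(\xi_i^2-1)$, where $\max_i|\beta_i|\lesssim1$ and $\sum_i\beta_i^2=2\cI(\theta_0^*)\asymp\cJ\to\infty$. By Lyapunov's theorem, $R'(\theta_0^*)/\{2\sqrt{\cI(\theta_0^*)}\}\dto N(0,1)$, which gives \eqref{clt}. By \eqref{Ilip}, $\cI(\hat\theta_0)/\cI(\theta_0^*)\to1$ in probability. For non-random $X_0$, part (1) with $r=4$ gives uniform integrability and hence convergence of the second moment. \qed

\subsection{Proofs of Theorem \ref{th3} and Corollary \ref{cor1}}
\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
(1) By \eqref{comp} and Proposition \ref{prop1}, the Kullback--Leibler divergence between $N(0,\sigma^2C_\theta)$ and $N(0,\sigma^2C_{\theta'})$ is at most
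\[
C\|C_\theta^{-1/2}C_{\theta'}C_\theta^{-1/2}-I\|_\HS^2\lesssim(\theta-\theta')^2\cJ .
\]
Choose $\theta,\theta'\in\Theta$ at distance $2c(1+\cJ)^{-1/2}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The two error probabilities in the statement then sum to at least $1/2$.

(2) Fix $(\theta_1,\sigma_1)\in\mathcal U$ with $\theta_1$ interior, and put $\delta=\cJ^{-1/4}$. Consider the curve
\[
\sigma(\theta)^2=\sigma_1^2(\det C_{\theta_1}/\det C_\theta)^{1/n},\qquad|\theta-\theta_1|\le\delta .
\]
It eventually lies in $\mathcal U$, because $n^{-1}|\partial_\theta\log\det C_\theta|\lesssim1$. Along this curve the Fisher information is exactly $\cI(\theta)$. The van Trees inequality \cite{GL}, with the prior density $\delta^{-1}\cos^2\{\pi(\theta-\theta_1)/(2\delta)\}$, states that every estimator has Bayes quadratic risk at least
\[
\Bigl\{\sup_{|\theta-\theta_1|\le\delta}\cI(\theta)+\pi^2\delta^{-2}\Bigr\}^{-1}.
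\]
By \eqref{Ilip} and Theorem \ref{th1}-(2), $\cI(\theta)/\cI(\theta_1)\to1$ uniformly on the curve, and $\delta^{-2}=o(\cI(\theta_1))$. The claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
(1) The set $T$ consists of at least $N/2$ consecutive grid times. In the rescaled variables, for $0<s\le1$,
\[
V(s)\asymp(\Gamma\wedge Ns)(\ell\wedge M_1\sqrt s)(\ell\wedge M_2\sqrt s),\qquad
\Lambda=\frac N\Gamma\wedge\frac{M_1^2}{\ell^2}\wedge\frac{M_2^2}{\ell^2}.
\]
By \eqref{vol}, $J\gtrsim V(1)$. If $\Lambda\le2$, then $V(s)\lesssim\sqrt s\,V(1)$, so $J\asymp V(1)$. If $\Lambda>2$, then $V(s)\lesssim\Gamma\ell^2\sqrt{\Lambda s}$ for all $s\le1$, and $(1-\tau)\Gamma\ell^2\le V(s)\le\Gamma\ell^2$ for $s\ge2/\Lambda$. Hence
\begin{equation}\label{gridJ}
(1-\tau)\log(\Lambda/2)\le8\pi\nu\cJ\le\log\Lambda+C .
\end{equation}
In both cases $\cJ\asymp\cR^2$. For $X_0=0$, the observations at time zero and on $\partial D$ vanish. Theorem \ref{th3} with $\tau=0$ therefore applies to the full grid.

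(2) The sites in $[1/3,2/3]^2$ and the times in $[1/2,1]$ form consecutive blocks that contain a fixed proportion of the grid in each coordinate. Thus [D1]$_b$ holds for all small $b$. If $(M_1\vee M_2)/\ell\to\infty$, then $n/k\to\infty$, so [D2]$_b$ eventually holds. If instead $N\ge2$ and $\Gamma/N$ is bounded, put $j=\lceil N/(8\Gamma)\rceil$. Then $1/8\le\Gamma j/N\le1/8+\Gamma/N$. For small $b$, the times $i/N$ with $N/2\le i\le N-j$ belong to $T^{b,+}$. They are consecutive and their number is at least $cN$, so [D2]$_b$ holds again. Finally, $\cB=O_\PP(1)$ for $\tau=1/2$, and Theorem \ref{th2}-(2) applies.

(3) Since $\Lambda\to\infty$, the design conditions eventually hold as in (2). Since $\tau\to0$, \eqref{gridJ} and Theorem \ref{th1}-(1) give $8\pi\nu\,\cI(\theta)/\log\Lambda\to1$ uniformly in $\theta$. The same holds for the full grid. Using $t_*\ge\tau$ and $\mu_l^{1/2}\ee^{-\nu\mu_l\tau}\le(\nu\tau)^{-1/2}$, we find
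\[
\cB\le\frac{\sum_l\mu_l^{\alpha-1/2}X_{0,l}^2}{(\sigma^*)^2\tau^{3/2}\sqrt\nu}
=O_\PP\bigl(\nu^{-1/2}(\log\Lambda)^{3/8}\bigr)=o_\PP(\sqrt\cJ).
\]
Theorems \ref{th2}-(2) and \ref{th3}-(2) complete the proof.
\end{proof}

\end{document}
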